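# Graceful Degradation in Robust Distributed Source Coding at the Multiple Description Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how well an optimal two-description code can perform when its encoders receive different inputs, with the same marginal distribution and mean squared difference at most $\delta$. We consider a Gaussian source under squared error, with equal side distortions $d_s$ and central distortion $d_c$ in Ozarow's nondegenerate range, at exactly the minimum sum-rate. It is shown that, at equal rates, the least worst-case central distortion is $\min\{d_c+\delta,d_s\}$ up to absolute (very large) constant factors. At the corner points of the rate region, by contrast, it is at least $d_s/100$ for every $\delta>0$, provided that $d_s$ and $d_c/d_s$ are at most $1/25$. At equal rates, a single code also serves all values of $\delta$ to within a logarithmic factor. The construction uses test channel noises whose difference has larger entropy than their sum.

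## I. Introduction

In distributed source coding, correlated sources are compressed by encoders that do not communicate. The lossless problem was solved by Slepian and Wolf [1], and the quadratic Gaussian problem with two encoders by Wagner *et al.* [2]. Robust distributed source coding (RDSC), studied by Ishwar *et al.* [3] and by Chen and Berger [4], also requires each message to be useful on its own. For identical sources it becomes multiple description coding (MDC), where the scheme of El Gamal and Cover [5] is optimal in the quadratic Gaussian case, as shown by Ozarow [6].

Elzouki, Dumitrescu and Chen [7] examined the passage from identical to nearly identical sources. They observed that a multiple description lattice quantizer [8] has a *cliff*: once the two inputs fall into different central cells, the central decoder is essentially no better than a side decoder. Their own scheme, later extended to three sources [9], moves the cliff to an input distance $r_0$ of at most the order of a central cell. Its rate overhead is shown to vanish when $r_0$ is negligible relative to that cell, and it approaches the MDC limit at high resolution. Related schemes [10]–[12] apply a common code of fixed block length to nearly identical inputs. They rely on the two encoders usually agreeing, so the mismatch has to shrink as the code approaches the limit.

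The question considered here is whether the cliff is a necessary feature of optimal codes. We fix the mean squared mismatch $\delta$, possibly far above the central distortion $d_c$, and allow no loss in rate or distortion when the inputs coincide. For a Gaussian source with equal side distortions $d_s$ in the nondegenerate range, the answer depends on how the sum-rate is split.

- At the two corner points, every optimal code has a cliff at $\delta=0$, if $d_s$ and $d_c/d_s$ are small.
- At equal rates, and at all points farther than an absolute constant from the corners, the best central distortion is of order $\min\{d_c+\delta,d_s\}$.

We also give a sufficient integral condition under which one code attains a prescribed distortion profile for all $\delta$. The constant in the upper bounds is enormous, so they are statements about scaling and do not give a practical design.

In our scheme each encoder computes both descriptions of its own input, sends one and keeps the other. When the inputs differ, the central decoder recovers coarse versions of the two descriptions that were *not* sent. No parity bits are added for this purpose. The necessary redundancy comes from the fact that the difference of two i.i.d. variables can have much larger entropy than their sum.

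That fact is due to Lapidoth and Pete [13], and related entropy comparisons were applied to polar codes in [14]. Our layers are a non-Gaussian form of the quantization splitting of Chen *et al.* [15], and codewords are selected by the Poisson functional representation [16], [17]. The lower bounds use Ozarow's auxiliary noise [6] and a remote source as in [2].

The paper is organized as follows. Section II formulates the problem, and Section III describes a simple scheme that avoids the cliff at a cost of half a bit. Section IV introduces the test channels. Section V states the main results, Section VI describes the proposed scheme, and Section VII concludes. Most proofs are in the appendices.

## II. Problem Formulation

Logarithms are natural. Let $X$ be a real random variable with mean zero and variance one. Let $\Pi$ be the set of joint distributions of $(X_1,X_2)$ under which both variables are distributed as $X$. The *mismatch* of $\pi\in\Pi$ is
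$$\delta(\pi)\triangleq\mathbb E_\pi(X_1-X_2)^2 .$$
The source pairs are i.i.d. according to some $\pi\in\Pi$, which is unknown to all terminals.

A code of length $n$ consists of deterministic encoders $M_i=f_i(X_i^n)$, $i=1,2$, two side decoders and a central decoder. Side decoder $i$ estimates $X_i^n$ from $M_i$. The central decoder estimates both sequences from $(M_1,M_2)$. Distortion is mean squared error per sample.

Given a *profile* $D:[0,\infty)\to[0,\infty]$, we call $(R_1,R_2,d_s,d_c,D)$ *achievable* if, for every $\epsilon>0$, there is a code of some length $n$ such that

1. $f_i$ takes at most $e^{n(R_i+\epsilon)}$ values, $i=1,2$;
2. both side distortions are at most $d_s+\epsilon$;
3. both central distortions are at most $d_c+\epsilon$ when $X_1=X_2$;
4. both central distortions are at most $D(\delta(\pi))+\epsilon$ for every $\pi\in\Pi$.

Conditions 1)–3) define the MDC problem. Throughout, we assume the nondegenerate range
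$$0<d_c<d_s<1,\qquad 2d_s-1\le d_c\le \frac{d_s}{2-d_s}.\tag{1}$$
For Gaussian $X$, Ozarow's theorem [6] states that 1)–3) can be met if and only if $R_i\ge R_s\triangleq\frac12\ln(1/d_s)$, $i=1,2$, and
$$R_1+R_2\ge R_{MD}\triangleq\frac12\ln\frac{\psi}{d_c},\qquad 
\psi\triangleq\frac{(1-d_c)^2}{4(1-d_s)(d_s-d_c)}.\tag{2}$$
At sum-rate $R_{MD}$ and side distortion $d_s$, no central distortion below $d_c$ is possible. Up to exchanging the encoders, the pairs of minimum sum-rate are
$$(R_s+\xi,\ R_{MD}-R_s-\xi),\qquad 0\le\xi\le\xi_{\max}\triangleq R_{MD}/2-R_s .\tag{3}$$
Thus $\xi=0$ is a corner point and $\xi=\xi_{\max}$ gives equal rates.

Let $D^*(\xi,\delta)$ be the infimum of the numbers $t$ such that the profile equal to $t$ on $[0,\delta]$, and to $\infty$ elsewhere, is achievable at the rates (3).

## III. A Time-sharing-based RDSC Scheme

The cliff is easy to avoid if some rate is given up. Let $X$ be Gaussian. On half of the samples, encoder 1 uses an optimal single-description code of distortion $d_c$, and encoder 2 uses one of distortion $2d_s-d_c$. On the other half they exchange roles. The central decoder uses the finer reconstruction of each sample for both sources.

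Conditions 2) and 3) hold. By the triangle inequality, 4) holds with $D(\delta)=2(d_c+\delta)$. The sum-rate is $-\frac12\ln\big(d_c(2d_s-d_c)\big)$, which exceeds $R_{MD}$ by
$$\frac12\ln\frac{4(1-d_s)(d_s-d_c)}{(1-d_c)^2(2d_s-d_c)} .$$
This tends to half a bit as $d_s\to0$ and $d_c/d_s\to0$. The same gap was found in [7] for the Chen–Berger scheme with Gaussian codes.

An optimal code saves this half bit by making the two side errors nearly opposite, which requires the encoders to coordinate. One might therefore expect the half bit to be the price of graceful degradation. We will show that it is not.

## IV. Test-channel-related Definitions and Notations

Define
$$\tau_0\triangleq\frac{2d_c}{1-d_c},\qquad \nu\triangleq\frac{d_s}{1-d_s}-\tau_0 .$$
By (1), $0\le\nu\le\min\{1,2d_s\}$. Let $N\sim\mathcal N(0,\nu)$ and $Z_1,Z_2\sim\mathcal N(0,\tau_0)$. All noise variables are mutually independent and independent of the source. The usual Gaussian test channel is
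$$W_1=X+(N+Z_1),\qquad W_2=X-(N+Z_2).$$
The estimates $(1-d_s)W_i$ and $(1-d_c)(W_1+W_2)/2$ have distortions $d_s$ and $d_c$. The associated sum-rate is
$$R_G\triangleq h(W_1)+h(W_2)-h(W_1,W_2|X).$$
For Gaussian $X$, we have $R_G=R_{MD}$ and $I(X;W_i)=R_s$. For any $X$ with finite differential entropy, $R_G$ is within $o(1)$ of the minimum MDC sum-rate as $d_s\to0$ and $d_c/d_s\to0$ [15], [18].

We add $m\ge0$ coarser layers. For $1\le k\le m$, let $E_{1,k}$ and $E_{2,k}$ be i.i.d. zero-mean noises. For $0\le k\le m$, put
$$S_{i,k}\triangleq Z_i+\sum_{l=1}^kE_{i,l},\qquad 
C_{1,k}\triangleq X+(N+S_{1,k}),\qquad C_{2,k}\triangleq X-(N+S_{2,k}).\tag{4}$$
Thus $C_{i,0}=W_i$. With further noises $Z_1',Z_2'\sim\mathcal N(0,\tau_0)$, put
$$T_{i,k}\triangleq S_{i,k}+Z_i',\qquad V_{1,k}\triangleq\sqrt2N+T_{1,k},\qquad V_{2,k}\triangleq\sqrt2N-T_{2,k}.\tag{5}$$
The variables $V_{i,k}$ will describe the offsets between the kept and the transmitted descriptions. Finally, let
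$$P(k,l)\triangleq h(N+S_{1,k},\,N+S_{2,l}),\qquad Q(k,l)\triangleq h(V_{1,k},V_{2,l}),\qquad \Gamma\triangleq P-Q .$$
A variable with layer index $m+1$ is understood to be absent. In particular, $P(m+1,m+1)=Q(m+1,m+1)=0$. All three functions are symmetric in $(k,l)$.

## V. Main Results

This section states the results, which are proved in Appendix B. The constants $\kappa$ and $\xi_0$ are absolute: they do not depend on the source, the distortions or the mismatch.

**Theorem 1.** *Let $X$ be standard Gaussian and let (1) hold.*

*(a) For all $0\le\xi\le\xi_{\max}$ and $\delta\ge0$,*
$$D^*(\xi,\delta)\ge\tfrac1{33}\min\{d_c+\delta,d_s\}.$$

*(b) If $\min\{\xi_0,\xi_{\max}\}\le\xi\le\xi_{\max}$, in particular at equal rates, then for all $\delta\ge0$,*
$$D^*(\xi,\delta)\le\kappa\min\{d_c+\delta,d_s\}.$$

*(c) If $d_s\le1/25$ and $d_c\le d_s/25$, then for all $\delta>0$,*
$$D^*(0,\delta)\ge d_s/100 .$$

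**Remark 1.** We have $\xi_{\max}\to\infty$ as $d_c/d_s\to0$, so (b) covers all pairs of minimum sum-rate except two segments of bounded length. The proofs of (a) and (c) use only jointly Gaussian pairs, and they remain valid if the central decoder is told $\pi$.

In (b) the code is designed for a given bound $\delta$. The next theorem gives one code whose distortion follows the actual mismatch.

**Theorem 2.** *Let $X$ be any source with mean zero and variance one, and let (1) hold. Let $\Delta:[0,\infty)\to[d_c,\infty)$ be nondecreasing, with*
$$\int_0^{d_s}\frac{d\delta}{\Delta(\delta)}\le1.\tag{6}$$
*Then $(R_G/2,\,R_G/2,\,d_s,\,d_c,\,\min\{\kappa\Delta,d_s\})$ is achievable.*

The function $\Delta(\delta)=(d_c+\delta)\ln(e+d_s/d_c)$ satisfies (6), which gives the following.

**Corollary 1.** *For standard Gaussian $X$ and under (1), the profile*
$$D(\delta)=\min\big\{\kappa(d_c+\delta)\ln(e+d_s/d_c),\ d_s\big\}$$
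*is achievable at the rates $R_1=R_2=R_{MD}/2$.*

**Remark 2.** Condition (6) also holds for the function equal to $(d_c+\delta)\ln^2\frac{e^3d_s}{d_c+\delta}$ on $[0,d_s]$ and constant afterwards. For fixed $\delta/d_s>0$, this logarithmic factor stays bounded as $d_c\to0$.

## VI. Detailed Operation of the Proposed Scheme

### A. Preliminaries

The scheme is specified by layer scales $\tau_1,\dots,\tau_m$ and mismatch thresholds $\delta_1,\dots,\delta_m$ such that
$$\theta\tau_{k-1}\le\tau_k\le\nu/\theta\quad(1\le k\le m),\qquad 0\le\delta_1\le\dots\le\delta_m,\qquad \sum_{k=1}^m\frac{\delta_k}{\tau_k}\le2.\tag{7}$$
Here $\theta$ is the constant of the next lemma. For $m=0$ there is no condition.

**Lemma 1.** *There is an absolute constant $\theta\ge2$ with the following property. Under (7), each $E_{i,k}$ can be chosen as the sum of an $\mathcal N(0,\tau_k)$ variable and an independent zero-mean variable with finitely many values, so that for $1\le k\le m$*
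$$\operatorname{Var}T_{i,k}\le\theta\tau_k,\tag{8}$$
$$\Gamma(k,k)-\max\{\Gamma(k,k+1),\Gamma(k+1,k+1)\}\ge\frac{\delta_k}{\tau_k}+\frac1m .\tag{9}$$

*Proof.* Let $B,B'$ be independent and uniform on $\{0,1,3\}$. Then
$$H(B-B')=\tfrac53\ln3,\qquad H(B+B')=2\ln3-\tfrac23\ln2 .$$
Let $A=\sum_{j=0}^{52}7^j(B_j-\frac43)$, where the $B_j$ are independent copies of $B$, and let $A'$ be an independent copy of $A$. Digit sums lie in $\{0,\dots,6\}$ and digit differences in $\{-3,\dots,3\}$. They can therefore be read off from $A+A'$ and $A-A'$, respectively, and
$$H(A-A')-H(A+A')=\tfrac{53}3\ln\tfrac43>5 .$$

For an independent standard Gaussian $G$, set
$$\gamma(\lambda)\triangleq h\big(\sqrt2G+\lambda(A-A')\big)-h\big(\sqrt2G+\lambda(A+A')\big).$$
Then $\gamma(0)=0$, and $\gamma(\lambda)\to H(A-A')-H(A+A')$ as $\lambda\to\infty$ by Fano's inequality. Fix $\bar\lambda\ge1$ with $\gamma(\bar\lambda)\ge5$, and let $\theta\triangleq2+\bar\lambda^2\operatorname{Var}A$.

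We take $E_{i,k}$ distributed as $\sqrt{\tau_k}(G+\lambda_kA)$, with $\lambda_k\in[0,\bar\lambda]$ to be chosen. Since $\operatorname{Var}T_{i,0}=2\tau_0\le\theta\tau_0$ and $\operatorname{Var}E_{i,k}\le(\theta-1)\tau_k$, inequality (8) follows by induction.

Let $1\le k,l\le m$. A linear change of variables gives
$$P(k,l)=h(S_{1,k}-S_{2,l})+h(N+S_{1,k}\,|\,S_{1,k}-S_{2,l}),$$
$$Q(k,l)=h(T_{1,k}+T_{2,l})+h(\sqrt2N+T_{1,k}\,|\,T_{1,k}+T_{2,l}).$$
We have $\operatorname{Var}S_{1,k}\le\operatorname{Var}T_{1,k}\le\nu$. Hence the first conditional entropy exceeds $h(N)$ by an amount in $[0,\frac12\ln2]$, and the second by an amount in $[\frac12\ln2,\frac12\ln3]$. It follows that
$$-\tfrac12\ln3\le\Gamma(k,l)-h(S_{1,k}-S_{2,l})+h(T_{1,k}+T_{2,l})\le0.\tag{10}$$
Also, if $E$ has an independent $\mathcal N(0,\tau)$ summand and $U$ is independent of $E$, then data processing gives
$$0\le h(E+U)-h(E)=I(U;E+U)\le\tfrac12\ln(1+\operatorname{Var}U/\tau).\tag{11}$$

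For $k<m$, we have $\operatorname{Var}(S_{1,k}-S_{2,k})\le2\tau_{k+1}$. Thus (11) yields
$$h(S_{1,k}-S_{2,k+1})\le h(E_{2,k+1})+\tfrac12\ln3,\qquad h(T_{1,k}+T_{2,k+1})\ge h(E_{2,k+1}),$$
and $\Gamma(k,k+1)\le\frac12\ln3<1$ by (10). Moreover, $\Gamma(m,m+1)=h(N+S_{1,m})-h(V_{1,m})\le0$.

For $l=k$, apply (11) with $E=E_{1,k}\mp E_{2,k}$, $\tau=2\tau_k$ and $\operatorname{Var}U\le2\tau_k$. Together with (10), this gives
$$|\Gamma(k,k)-\gamma(\lambda_k)|\le\tfrac12\ln6<1 .$$
Now $\Gamma(k,k)$ depends only on $\lambda_1,\dots,\lambda_k$. It is continuous in $\lambda_k$, which only moves the means of finite Gaussian mixtures. So it takes every value in $[1,4]$ as $\lambda_k$ ranges over $[0,\bar\lambda]$. Choose $\lambda_1,\dots,\lambda_m$ in this order so that
$$\Gamma(k,k)=1+\sum_{l=k}^m\Big(\frac{\delta_l}{\tau_l}+\frac1m\Big).$$
These values lie in $[1,4]$ by (7), and (9) follows. ∎

**Remark 3.** If the layer noises were symmetric, as Gaussian and dithered lattice noises are, then $(V_{1,m},V_{2,m})$ would be distributed as $(N+S_{1,m},N+S_{2,m})$ plus independent noise. We would have $\Gamma(m,m)\le0$, and (9) would fail.

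### B. Operation of the Scheme

We describe a random code, which is made deterministic in Appendix A. Fix small $\beta,\zeta>0$. Each input sample $x$ is first rounded to a nearest point $\bar x$ of $\beta\mathbb Z$. In this subsection and in Appendix A, the variables (4) are formed with $\bar X$ in place of $X$. This does not affect $P$, $Q$ or $\Gamma$. Densities of sequences are memoryless extensions.

For $0\le k\le m$, define
$$a_{1,k}\triangleq h(C_{1,k}|\bar X,C_{1,k+1},C_{2,k+1}),\qquad a_{2,k}\triangleq h(C_{2,k}|\bar X,C_{1,k},C_{2,k+1}),\tag{12}$$
and $r_{i,k}\triangleq h(C_{i,k}|C_{i,k+1})-a_{i,k}$. Let $p_{i,k}$ be the conditional density of $C_{i,k}$ given $C_{i,k+1}$.

**Codebook.** A codebook consists of two independent trees, with roots at level $m+1$ and leaves at level $0$. Consider a node of tree $i$ at level $k+1$, with codeword $c^n$ (absent at the root). Its children are the points $(t,u^n)$ of a fresh Poisson process on $(0,\infty)\times\mathbb R^n$ with intensity $p_{i,k}(u^n|c^n)\,dt\,du^n$. They carry the codewords $u^n$ and are numbered by increasing $t$. A child is *listed* if
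$$t\le e^{n(r_{i,k}+\zeta)},\qquad p_{i,k}(u^n|c^n)\le e^{-n(r_{i,k}+a_{i,k}-\zeta)}.\tag{13}$$
We draw $n$ independent codebooks. We also give each point of $(\beta\mathbb Z)^n$ an independent uniform *label* in $\{1,\dots,n\}$.

**Encoder.** Each encoder uses the codebook named by the label of its rounded input. It selects a path in *both* trees, in the order
$$(i,k)=(1,m),(2,m),(1,m-1),\dots,(1,0),(2,0).$$
At step $(i,k)$, let $p'$ be the conditional density in the definition (12) of $a_{i,k}$, evaluated at the rounded input and the codewords already selected. Among the children of the current node of tree $i$, the encoder selects the one minimizing $t\,p_{i,k}(u^n|c^n)/p'(u^n)$.

Encoder $i$ sends its label and the child numbers along its path in tree $i$. It sends a default message if the number at some level $k$ exceeds $2e^{n(r_{i,k}+\zeta)}$. Its path in tree $3-i$ is *kept*. We write $w_i^n$ for the transmitted leaf codeword, and $\tilde c_{3-i,k}^n$ for the kept codewords.

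**Decoder.** Side decoder $i$ outputs $(1-d_s)w_i^n$. If the two labels are equal, the central decoder outputs $(1-d_c)(w_1^n+w_2^n)/2$ for both sources.

If the labels differ, it traces the two kept paths from their roots. One lies in tree 1 of encoder 2's codebook, and the other in tree 2 of encoder 1's codebook. For $k=m,\dots,1$, it examines all pairs of listed children of the two current nodes. Let $v_{i,k}^n$ and $v_{i,k+1}^n$ be the codewords of the child and of the current node in tree $i$, each minus $w_i^n$. The pair *passes* if
$$q(v_{1,k}^n,v_{2,k}^n\,|\,v_{1,k+1}^n,v_{2,k+1}^n)\ge e^{-n(a_{1,k}+a_{2,k}-5\zeta)},\tag{14}$$
$$q(v_{i,k}^n\,|\,v_{i,k+1}^n,v_{3-i,k}^n)\ge e^{-n(a_{i,k}-3\zeta)},\qquad i=1,2,\tag{15}$$
where $q$ denotes the conditional densities of the variables (5). The decoder advances if exactly one pair passes, and stops otherwise.

If the last level reached is $k\le m$, with codewords $u_1^n,u_2^n$, the output for source $i$ is $(w_i^n+u_{3-i}^n)/2$. If the decoder never advances, it outputs the side reconstructions. Finally, all outputs are projected onto the ball of radius $2\sqrt n$.

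**Proposition 1.** *Let $X$ have mean zero and variance one, and let (1) and (7) hold. Then $(R_1,R_2,d_s,d_c,D)$ is achievable for some rates satisfying*
$$R_1+R_2=R_G,\qquad R_1\le I(X;W_1)+\tfrac m2\ln(2\theta),$$
*and for the profile*
$$D(\delta)=\min\big(\{d_s\}\cup\{\theta\tau_k/4:\ 1\le k\le m,\ \delta_k\ge\delta\}\big).$$

## VII. Conclusion

For a Gaussian source with equal side distortions in the nondegenerate range, exact optimality is compatible with a central distortion of order $\min\{d_c+\delta,d_s\}$ when the rates are balanced, and this order is best possible. At the corner points and at high resolution, a cliff like the one observed in [7] occurs for every optimal code.

Three questions remain open. We do not know whether a condition like (6) is necessary, and in particular whether the logarithm in Corollary 1 can be removed. The order of $D^*$ for $0<\xi<\min\{\xi_0,\xi_{\max}\}$ is not determined. Finally, our proof gives $\kappa>10^{170}$, and we have not tried to find the true size of this constant.

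## Appendix A: Proof of Proposition 1

We need two auxiliary results, both proved in Appendix C. The first is the Poisson functional representation [16], [17].

**Lemma 2.** *Let $p,p'$ be positive probability densities. Consider a Poisson process of intensity $p(u)\,dt\,du$, $t>0$, and let $(t^*,u^*)$ be its point minimizing $t\,p(u)/p'(u)$. Then $u^*$ has density $p'$, and the minimum is exponential with mean one. Given $(t^*,u^*)$, the other points form a Poisson process of intensity at most $p(u)\,dt\,du$.*

**Lemma 3.** *Let the random vector $V$ have a density $q$ that is a finite Gaussian mixture, and let $s$ be a fixed vector. Then $-\mathbb E\ln q(V+s)\ge h(V)$. If $V$ has an independent $\mathcal N(0,\tau I)$ summand, then also*
$$-\mathbb E\ln q(V+s)\le h(V)+\frac{\|s\|^2}{2\tau}.$$

*Proof of Proposition 1.* Choose the noises by Lemma 1. If $m\ge1$, take $\zeta<1/(10m)$, and take $\beta$ so small that
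$$(\sqrt{\delta_k}+\beta)^2\le\delta_k+\frac{\tau_k}{2m},\qquad 1\le k\le m.\tag{16}$$
Below, "with high probability" means with probability tending to one as $n\to\infty$, uniformly in $\pi\in\Pi$.

**Part 1. A single encoder.** Coarser layers arise from finer ones by adding independent noise. So the conditioning in (12) is equivalent to conditioning on $\bar X$ and on all variables that come earlier in the selection order. By Lemma 2, an encoder's input and its selected codewords are therefore exactly i.i.d. according to (4).

By the law of large numbers, $\frac1n\ln(p'/p_{i,k})$ at the selected codeword tends to $r_{i,k}$ in probability. Likewise, $-\frac1n\ln p_{i,k}$ tends to $r_{i,k}+a_{i,k}$. By Lemma 2, with high probability all selected children are listed. The number of children with $t\le e^{n(r_{i,k}+\zeta)}$ is Poisson with that mean, so with high probability no default message is sent.

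The rate of encoder $i$ is $\sum_kr_{i,k}+(m+1)\zeta+o(1)$. Put $\eta_k\triangleq h(E_{1,k})$ for $k\le m$, and $\eta_{m+1}\triangleq0$. The chain rule gives
$$a_{1,k}=P(k,k+1)-P(k+1,k+1)+\eta_{k+1},\qquad a_{2,k}=P(k,k)-P(k,k+1)+\eta_{k+1}.\tag{17}$$
It also gives $\sum_kh(C_{i,k}|C_{i,k+1})=h(W_i)+\sum_k\eta_k$. Hence
$$\sum_{i,k}r_{i,k}=h(W_1)+h(W_2)-P(0,0).$$
Furthermore,
$$\sum_kr_{1,k}=I(\bar X;W_1)+\sum_{k=1}^mI(C_{1,k-1};C_{2,k}|\bar X,C_{1,k}).$$
The $k$th term of the last sum is at most $h(S_{1,k}-S_{2,k})-h(E_{2,k})\le\frac12\ln(2\theta)$.

Each $\sum_kr_{i,k}$ depends on the source only through the summand $h(W_i)$. Let $p_W$ be the density of $W_i$ without rounding. Then $h(W_i)\le-\mathbb E\ln p_W(W_i)$. As $\beta\to0$, the right side tends to the entropy of $p_W$, because $\ln p_W$ is continuous and has at most quadratic growth. The rates are thus as claimed, up to terms that vanish with $\beta$ and $\zeta$.

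From its own two paths, encoder $i$ could form the estimates
$$(1-d_s)C_{i,0},\qquad (1-d_c)\frac{C_{1,0}+C_{2,0}}2,\qquad \frac{C_{i,0}+C_{3-i,k}}2\quad(1\le k\le m).\tag{18}$$
Without rounding, their distortions would be $d_s$, $d_c$ and $\frac14\operatorname{Var}T_{3-i,k}\le\theta\tau_k/4$. Rounding changes each root mean squared error by at most $\beta/2$. With high probability, the empirical distortions of all these estimates are simultaneously close to their means. Note also that $d_c\le\theta\tau_k/4\le\nu/4\le d_s$.

**Part 2. Reduction to independent codebooks.** If the rounded inputs coincide, the two encoders select the same paths. The central decoder then outputs the second estimate in (18). The probability that the rounded inputs differ but have the same label is at most $1/n$.

Given the inputs and two distinct labels, the encoders use independent codebooks. The probability of distinct labels together with a tracing failure is therefore at most the failure probability in an experiment where independent codebooks are *always* used. Parts 3 and 4 analyze that experiment.

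**Part 3. False pairs do not pass.** Condition on the inputs and on all selected points $(t,u^n)$. Later selections use only selected codewords and fresh processes. By Lemma 2, the unselected children of the two kept nodes at level $k+1$ thus form independent Poisson processes. By (13), the codewords of the listed ones have intensity at most $e^{-n(a_{i,k}-2\zeta)}$ on $\mathbb R^n$.

A probability density is at least $e^{-na}$ only on a set of volume at most $e^{na}$. By (14), the expected number of passing pairs with two false children is at most $e^{-n\zeta}$. By (15), the same bound holds for each of the two kinds of pairs with one false child. With probability at least $1-3me^{-n\zeta}$, the decoder therefore never leaves the kept paths, whatever the mismatch.

**Part 4. The true pair passes at level $k$ if $\delta(\pi)\le\delta_k$.** Let $F=\bar X_2-\bar X_1$. By (16), $\mathbb EF^2\le\delta_k+\tau_k/(2m)$. Marking the noises of encoder $j$ by a superscript $(j)$, we have in each sample, for every level $l$,
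$$\tilde C_{1,l}-W_1=F+(N^{(2)}-N^{(1)})+(S_{1,l}^{(2)}-Z_1^{(1)}),$$
$$\tilde C_{2,l}-W_2=-F+(N^{(2)}-N^{(1)})-(S_{2,l}^{(1)}-Z_2^{(2)}).$$
These offsets are jointly distributed as $(V_{1,l}+F,\ V_{2,l}-F)_l$, with $F$ independent of the variables (5).

Let $q_{k,l}$ be the density of $(V_{1,k},V_{2,l})$. The single-letter density in (14) is $q_{k,k}/q_{k+1,k+1}$ times the densities of the two increments $V_{i,k+1}-V_{i,k}$. The densities in (15) are $q_{k,k}/q_{k+1,k}$ and $q_{k,k}/q_{k,k+1}$, each times the density of one increment. For $k=m$ the increment factors are absent.

The increments are not affected by $F$. Condition on $F$, and apply the upper bound of Lemma 3 to $q_{k,k}$ and the lower bound to the denominator. Using (17) and (9), the mean of $-\ln q$ per sample in (14) is at most
$$\begin{aligned}
&Q(k,k)-Q(k+1,k+1)+2\eta_{k+1}+\frac{\mathbb EF^2}{\tau_k}\\
&\quad=a_{1,k}+a_{2,k}-\Gamma(k,k)+\Gamma(k+1,k+1)+\frac{\mathbb EF^2}{\tau_k}\ \le\ a_{1,k}+a_{2,k}-\frac1{2m}.
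\end{aligned}$$
In the same way, each of the two means in (15) is at most
$$Q(k,k)-Q(k,k+1)+\eta_{k+1}+\frac{\mathbb EF^2}{\tau_k}\le a_{2,k}-\frac1{2m}.$$
Moreover $a_{2,k}\le a_{1,k}$. Indeed, by symmetry $a_{1,k}=h(C_{2,k}|\bar X,C_{1,k+1},C_{2,k+1})$, and conditioning also on $C_{1,k}$ gives $a_{2,k}$.

Each single-letter term $|\ln q|$ is at most a constant times $1+X_1^2+X_2^2$ plus the sum of the squared noises. Since the marginals are fixed, these terms are uniformly integrable over $\Pi$. The weak law of large numbers thus holds uniformly. As $5\zeta<1/(2m)$, the true pair passes with high probability.

**Part 5. Distortion and derandomization.** Let $\delta(\pi)\le\delta_k$. The thresholds are nondecreasing, so with high probability the tracing decoder reaches level $k$ or a finer one. For any mismatch, its output is with high probability one of the estimates (18). Hence, before projection, the empirical distortions meet the claimed bounds with high probability, up to arbitrarily small terms.

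Projection does not increase the error when $\|X_i^n\|\le2\sqrt n$. It also bounds the empirical distortion by the uniformly integrable variable $8+2\|X_i^n\|^2/n$. So the bounds hold in expectation over the sources and the random code, uniformly in $\pi$.

Now fix a large $n$. The set $\Pi$ is compact and metrizable in the weak topology. For each realization of the code, a central distortion is a finite sum of integrals
$$\int u(x_1^n)\,v(x_2^n)\,d\pi^{\otimes n},$$
in which one factor is integrable and the other is bounded. Truncate the integrable factor, and then approximate both factors in $L^1$ by bounded continuous functions. The error is uniform in $\pi$ because the marginals are fixed. Thus the distortion is a continuous function of $\pi$, bounded by $10$.

Averages of i.i.d. bounded random elements of a separable Banach space converge in norm almost surely [19, Cor. 7.10]. Apply this in $C(\Pi)$ to the central distortions, and apply the ordinary strong law to the side distortions. Concatenating sufficiently many independent realizations then gives a deterministic code satisfying 1)–4). ∎

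## Appendix B: Proofs of the Results in Section V

We take $\kappa\triangleq5\theta^2$ and $\xi_0\triangleq\frac12\ln(2\theta)$. Exchanging the encoders preserves a profile, and so does time sharing between a code and its exchanged version.

If $d_c>1/2$, then $d_s<2d_c$, and Proposition 1 with $m=0$ proves both upper bounds. In their proofs we may therefore assume $d_c\le1/2$, so that $\tau_0\le4d_c$. We also use $d_s\le\nu+\tau_0$.

*Proof of Theorem 1(b).* Put $\tau_1=\max\{\theta\tau_0,\delta\}$, so that $\tau_1\le4\theta(d_c+\delta)$. If $\theta\tau_1\le\nu$, apply Proposition 1 with $m=1$ and $\delta_1=\delta$. The distortion on $[0,\delta]$ is at most $\min\{\theta^2(d_c+\delta),d_s\}$. Otherwise $d_s\le\theta\tau_1+\tau_0\le\kappa(d_c+\delta)$, and $m=0$ suffices.

In both cases $R_1+R_2=R_{MD}$ and $R_1\le R_s+\xi_0$. Time sharing with the exchanged code gives the stated range of $\xi$. ∎

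*Proof of Theorem 2.* Put $\tau_k=\theta^k\tau_0$ for all $k\ge1$, and let $m$ be the number of such $k$ with $\theta\tau_k\le\nu$. Let $\delta_k$ be the length of the interval $\{\delta\in[0,d_s]:\Delta(\delta)\le\tau_k\}$. Then
$$\sum_{k=1}^m\frac{\delta_k}{\tau_k}\le\int_0^{d_s}\sum_{k:\,\tau_k\ge\Delta(\delta)}\frac1{\tau_k}\,d\delta\le\int_0^{d_s}\frac{2\,d\delta}{\Delta(\delta)}\le2,$$
so (7) holds. It remains to show that the profile $D$ of Proposition 1 is at most $\kappa\Delta$.

Monotonicity and (6) give $\Delta(d_s)\ge d_s$, which settles the case $\delta>d_s$. For $\delta\le d_s$, let $k\ge1$ be least with $\tau_k\ge\Delta(\delta)$. Then $\tau_k\le4\theta\Delta(\delta)$ and $\delta_k\ge\delta$. If $k\le m$, then $D(\delta)\le\theta^2\Delta(\delta)$. If $k>m$, then $D(\delta)\le d_s\le\theta\tau_k+\tau_0\le\kappa\Delta(\delta)$. Time sharing equalizes the rates. ∎

For the lower bounds, suppose that the value $t$ is achievable on $[0,\delta]$, and consider codes with $\epsilon\to0$. The notation $o(1)$ refers to this limit and is uniform in $n$. All entropies and mutual informations are divided by $n$, the superscript $n$ is dropped, and $\|U\|_*^2\triangleq\frac1n\mathbb E\|U\|^2$. Besides $M_i=f_i(X_i)$, we use the messages
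$$\tilde M_1=f_1(X_2),\qquad\tilde M_2=f_2(X_1).$$
The vectors $G,G_1,G_2$ are standard Gaussian noises, independent of each other and of the variables to which they are added.

*Proof of Theorem 1(a).* Identical sources give $t\ge d_c$. This suffices if $\delta=0$ or $d_c>d_s/8$. Otherwise let $s=\min\{\delta/2,d_s/8\}$ and
$$X_i=\sqrt{1-s}\,Y+\sqrt s\,G_i,$$
with $Y$ standard Gaussian. The mismatch is $2s\le\delta$.

The pairs $(M_2,Y)$ and $(\tilde M_2,Y)$ have the same distribution, so
$$H(M_1|Y)+H(M_2|Y)\ge I(X_1;M_1,\tilde M_2|Y)\ge\tfrac12\ln\frac s{d_c}-o(1).\tag{19}$$
The estimate $\mathbb E[Y|X_1,X_2]$ is $(X_1+X_2)/2$ times a coefficient in $[0,1]$, and its distortion is $s/(2-s)$. Hence $Y$ can be estimated from $(M_1,M_2)$ with distortion at most $t'+o(1)$, where $t'\triangleq t+s/(2-s)$. Since $M_1$ and $M_2$ are conditionally independent given $Y$,
$$I(Y;M_1)+I(Y;M_2)=I(Y;M_1,M_2)+I(M_1;M_2)\ge\tfrac12\ln\frac1{t'}+I(M_1;M_2)-o(1).\tag{20}$$
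The left sides of (19) and (20) add up to $H(M_1)+H(M_2)\le R_{MD}+o(1)$. By (2),
$$\tfrac12\ln\frac{\psi t'}s\ge I(M_1;M_2)-o(1).\tag{21}$$

Each $M_i$ gives an estimate of $Y$ with distortion at most $d+o(1)$, where $d\triangleq s+(1-s)d_s$. Suppose first that $d<1/2$. Let $Y'=Y+\sqrt zG$ with $z=d/(1-2d)$. As in [6],
$$I(M_1;M_2)\ge I(Y';M_1)+I(Y';M_2)-I(Y';Y)\ge\tfrac12\ln\frac{z(1+z)}{(d+z)^2}-o(1).$$
The last fraction equals $1/(4d(1-d))$. Since $1-d\le1-d_s$, inequality (21) gives $t'\ge s(d_s-d_c)/d$.

If $d\ge1/2$, then $1-d_c\le2d$, while $1-d_c\le2(1-d_s)$ by (1). Hence $\psi\le d/(d_s-d_c)$, and the same bound on $t'$ follows from $I(M_1;M_2)\ge0$. In both cases,
$$t\ge s\Big(\frac{d_s-d_c}{d_s+s}-\frac1{2-s}\Big)\ge s\Big(\frac79-\frac8{15}\Big)=\frac{11}{45}s .$$
If $s=d_s/8$, this exceeds $d_s/33$. If $s=\delta/2$, it exceeds $\delta/9$, and together with $t\ge d_c$ it gives $t\ge(d_c+\delta)/10$. ∎

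*Proof of Theorem 1(c).* Fix $\rho\in(0,1)$ with $2(1-\rho)\le\delta$, and let $X_2=\rho X_1+\sqrt{1-\rho^2}\,G_1$. We show that $M_2$ leaves less uncertainty about $M_1$ than about $\tilde M_1$, and that this prevents accurate central decoding.

Put $U_i=\mathbb E[X_i|M_i]$. Since $R_1=R_s$,
$$h(X_1|M_1)\ge\tfrac12\ln(2\pi ed_s)-o(1).\tag{22}$$
Consequently $\|X_1-U_1\|_*^2=d_s+o(1)$ and $\|U_1\|_*^2=1-d_s+o(1)$. With $u\triangleq1-\rho^2(1-d_s)$,
$$h(X_1|M_1,X_2)=h(X_1|M_1)+h(X_2|X_1)-h(X_2|M_1)\ge\tfrac12\ln\frac{2\pi ed_s(1-\rho^2)}u-o(1).$$
So every estimate of $X_1$ from $(M_1,X_2)$ has distortion at least $d_s(1-\rho^2)/u-o(1)$. The estimate
$$L=\frac{1-\rho^2}u\,U_1+\frac{\rho d_s}u\,X_2$$
attains this value up to $o(1)$. By orthogonality, $\|L-\mathbb E[X_1|M_1,X_2]\|_*=o(1)$. Taking conditional expectations given $X_2$, and using $\mathbb E[X_1|X_2]=\rho X_2$, we obtain
$$\|\mathbb E[U_1|X_2]-cX_2\|_*=o(1),\qquad c\triangleq\rho(1-d_s).$$
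Thus $U_1-cX_2$ is asymptotically orthogonal to $X_2$ and to $X_2-U_2$. It follows that
$$\|U_1-cU_2\|_*^2\le(1-d_s-c^2)+c^2d_s+o(1).$$

Draw $X^*$ from the distribution of $X_1$ given $M_1$, conditionally independently of everything else. Then $f_1(X^*)=M_1$, and
$$\|X^*-cU_2\|_*^2\le1-\rho^2(1-d_s)^3+o(1)\le3d_s+1-\rho^2+o(1).$$
By (22),
$$H(M_1|M_2)=h(X^*|M_2)-h(X_1|M_1)\le\tfrac12\ln\Big(3+\frac{1-\rho^2}{d_s}\Big)+o(1).\tag{23}$$
On the other hand, $(\tilde M_1,M_2)$ describes $X_2$ with distortion at most $d_c+o(1)$. Therefore
$$H(\tilde M_1|M_2)\ge\tfrac12\ln\frac1{d_c}-R_2-o(1)=\tfrac12\ln\frac1{\psi d_s}-o(1)\ge\tfrac12\ln\Big(4\big(\tfrac{24}{25}\big)^2\Big)-o(1).\tag{24}$$

Let $Y=X_2+\sqrt zG$ with $z=d_s/10$. Then
$$H(\tilde M_1|Y)\le R_s-\tfrac12\ln\frac{1+z}{d_s+z}+o(1)\le\tfrac12\ln1.1+o(1).\tag{25}$$
The central decoder estimates $X_2$ with distortion at most $t+o(1)$, so
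$$\begin{aligned}
\tfrac12\ln\big(2\pi e(z+t)\big)+o(1)&\ge h(Y|M_1,M_2)\ge h(Y|M_2)-H(M_1|M_2)\\
&=h(Y|\tilde M_1,M_2)+I(\tilde M_1;Y|M_2)-H(M_1|M_2)\\
&\ge\tfrac12\ln(2\pi ez)+H(\tilde M_1|M_2)-H(\tilde M_1|Y)-H(M_1|M_2).
\end{aligned}$$
Insert (23)–(25), let $\epsilon\to0$, and then let $\rho\to1$. This gives
$$1+\frac{10t}{d_s}\ge\frac{4(24/25)^2}{3\cdot1.1}>1.1,$$
so $t>d_s/100$. ∎

## Appendix C: Proofs of Lemmas

*Proof of Lemma 2.* By the mapping theorem, the points $(s,u)=(t\,p(u)/p'(u),\,u)$ form a Poisson process of intensity $p'(u)\,ds\,du$. This is a unit-rate process with i.i.d. marks of density $p'$. Its first arrival time $s^*$ is exponential with mean one, and its first mark has density $p'$. Given these, the other points form the same Poisson process restricted to $s>s^*$. Mapping back proves the last claim. ∎

*Proof of Lemma 3.* The lower bound is the nonnegativity of the relative entropy between $q$ and $q(\cdot+s)$. For the upper bound, $\ln q(v)+\|v\|^2/(2\tau)$ is the logarithm of a Laplace transform and is therefore convex. Hence
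$$\ln q(v+s)\ge\ln q(v)+\langle s,\nabla\ln q(v)\rangle-\frac{\|s\|^2}{2\tau}.$$
Take expectations and use $\mathbb E\nabla\ln q(V)=0$. ∎
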